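\documentclass[11pt]{article}

\usepackage[ruled, vlined, linesnumbered]{algorithm2e}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}

\newcommand{\bs}{{\bf s}}
\newcommand{\Active}{{\sf Active}}

\begin{document}

\title{A Single Exchange Argument for\\ Greedy Targeting with Partial Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the threshold model of influence, a vertex $v$ of an undirected graph becomes active once $t(v)$ of its neighbors are active, where $t(v)$ is a positive integer. Thresholds can be lowered at unit price, and the aim is to activate the whole graph cheaply. Cordasco, Gargano, Rescigno and Vaccaro gave a greedy algorithm for this problem. They proved that it spends at most $\sum_v \frac{t(v)(t(v)+1)}{2(d(v)+1)}$, where $d(v)$ is the degree of $v$, and that it is optimal on complete graphs and on trees. We derive all three guarantees, for every way of breaking ties, from one counting identity. The algorithm determines an ordering of the vertices, and we sort any other ordering into it by swapping consecutive vertices. On complete graphs and trees no swap raises the cost. On an arbitrary graph, starting from a uniformly random ordering, no swap raises the cost in expectation, because the score that the algorithm maximizes is twice the probability that a swap changes the incentive of a vertex.

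\medskip
\noindent\textbf{Keywords:} Social Networks; Partial Incentives; Greedy Algorithms; Random Orderings
\end{abstract}

\section{Introduction}

A person is more likely to buy a product when several friends already own it, and a discount can make up for some of the missing friends. A seller who wants to reach an entire network must therefore decide how to distribute discounts. Cordasco, Gargano, Rescigno and Vaccaro \cite{CGRV} formalized this question and analyzed a greedy algorithm for it. The purpose of this paper is to give a simpler proof of their theorem about that algorithm. We first recall the model, then review the existing proofs, and then state what is proved here.

\subsection{The Model}

Throughout, $G=(V,E)$ is a finite simple undirected graph on $n\ge 1$ vertices, with thresholds $t:V\to\{1,2,\ldots\}$. We write $\Gamma(v)$ for the set of neighbors of $v$ and $d(v)$ for its degree. The assumption $t(v)\le d(v)$, made in \cite{CGRV}, will not be needed.

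A vector $\bs=(s(v))_{v\in V}$ of nonnegative integer \emph{incentives} has cost $C(\bs)=\sum_{v}s(v)$. It starts the process given by $\Active[\bs,0]=\{v : s(v)\ge t(v)\}$ and, for $\ell\ge1$,
$$\Active[\bs,\ell]=\Active[\bs,\ell-1]\cup\Big\{v : \big|\Gamma(v)\cap\Active[\bs,\ell-1]\big|\ge t(v)-s(v)\Big\}.$$
If the process reaches $V$, then $\bs$ is a \emph{target vector}.

\medskip
{\sc Targeting with Partial Incentives}.

{\bf Instance:} A graph $G$ with thresholds $t$.

{\bf Problem:} Compute an \emph{optimal} target vector, that is, one of least cost.

\subsection{Related Works}

Kempe, Kleinberg and Tardos \cite{KKT} studied the choice of influential vertices as an optimization problem, and Demaine \emph{et al.} \cite{Dem} added partial incentives to their setting. The problem above and the algorithm TPI come from \cite{CGRV}. There, correctness is proved by induction on the iterations of the algorithm, and the cost bound by a three-case calculation with a potential function. Complete graphs and trees are handled by two more inductions, each of which transfers incentives from the selected vertex to its neighbors in an optimal solution. A structural induction then gives the optimal cost on trees.

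Shorter arguments are known for several consequences of this analysis. The closest is due to Ehard and Rautenbach \cite{ER}. They showed that a target vector meeting the cost bound \emph{exists}, by computing the expected cost of a random ordering. This follows the probabilistic proofs of the Caro--Wei bound (see \cite{AS}) and of the bound of Ackerman, Ben-Zwi and Wolfovitz \cite{ABW} for target sets. Their argument does not bound the output of TPI. We reuse their computation as the last step of Theorem~\ref{bound}, and we claim no improvement on it for the existence statement alone.

Como, Durand and Fagnani \cite{CDF} state the equivalence between incentives and orderings, which is our Lemma~\ref{orders}, in a more general model. They find optimal orderings for trees by counting edges, and for complete graphs by swapping consecutive vertices until the thresholds are sorted. Feige and Kogan \cite{FK} solve the problem for degenerate thresholds, a class of instances that contains all trees. Exact algorithms for trees, cycles and cliques in a closely related model appear in \cite{CGL}. These optimality results use methods designed for the class at hand, whereas TPI applies one rule to every graph.

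\subsection{Our Results}

We prove the main result of \cite{CGRV} on partial incentives, which consists of Theorems 4--8 of that paper. For all positive integer thresholds, and however ties are broken, the algorithm TPI has the following properties.
\begin{enumerate}
\item On every graph it returns, in polynomial time, a target vector of cost at most $\sum_{v\in V}\frac{t(v)(t(v)+1)}{2(d(v)+1)}$ (Theorems~\ref{correct} and~\ref{bound}).
\item On complete graphs this vector is optimal (Theorem~\ref{clique}).
\item On trees it is optimal, and its cost is $n-1-\sum_{v\in V}(d(v)-t(v))$ (Theorem~\ref{tree}).
\end{enumerate}
The results of \cite{CGRV} on hardness and on weighted target sets are independent of these and are not treated here.

The new ingredient is Lemma~\ref{swap}. It expresses the difference between the cost of the algorithm and the cost of an arbitrary ordering as a sum over edges, each term being a difference of two indicators. The greedy rule makes each term nonpositive: in expectation on general graphs, and for every ordering on complete graphs and trees. This one lemma replaces both the potential function and the two separate optimality proofs. It also explains where the score used by the algorithm comes from. Fixing one vertex at a time without raising an expectation is the familiar method of conditional expectations \cite{AS}, and the lemma shows that TPI is an instance of it. The proofs use no outside results.

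\section{Targeting with Partial Incentives}

Algorithm~\ref{alg} restates the algorithm of \cite{CGRV}. It keeps a set $U$ of surviving vertices and, for each $x\in U$, a residual threshold $k(x)$. The symbol $\delta(x)$ always stands for the current number of neighbors of $x$ in $U$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{TPI($G$), from \cite{CGRV}\label{alg}}
$U=V$; \ $s(x)=0$ and $k(x)=t(x)$ for all $x\in V$\;
\While{$U\ne\emptyset$}{
 \eIf(\tcp*[f]{Case 1}){some $v\in U$ has $k(v)>\delta(v)$}{
   $s(v)=s(v)+k(v)-\delta(v)$; \ $k(v)=\delta(v)$\;
   \lIf{$k(v)=0$}{delete $v$ from $U$}
 }(\tcp*[f]{Case 2}){
   delete from $U$ a vertex $v$ with the largest score $\frac{k(v)(k(v)+1)}{\delta(v)(\delta(v)+1)}$\;
 }
}
\Return $\bs$\;
\end{algorithm}

Case 1 selects a vertex $x$ at most once for each value of $\delta(x)$, and Case 2 occurs at most $n$ times. So the algorithm stops after $O(n+|E|)$ iterations, in polynomial time.

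We first describe its output by an ordering of the vertices, which gives correctness. We then prove the exchange identity and apply it to general graphs, complete graphs and trees.

Write $z^+=\max(z,0)$, and let $[P]$ be $1$ if the statement $P$ holds and $0$ otherwise. For an ordering $\pi$ of $V$, let $a_\pi(x)$ be the number of neighbors of $x$ that precede it, and define the vector $\bs_\pi$ by
$$s_\pi(x)=\big(t(x)-a_\pi(x)\big)^+.$$
The \emph{cost of $\pi$} is $C(\bs_\pi)$.

\begin{lemma}[cf.\ \cite{CDF,ER}]\label{orders}
Every $\bs_\pi$ is a target vector, and some $\bs_\pi$ is optimal.
\end{lemma}
\begin{proof}
Under $\bs_\pi$ the first vertex is active at round $0$, and each other vertex is active at most one round after all its predecessors are. Conversely, take an optimal vector $\bs^*$ and let $\pi$ list the vertices by their round of activation. Then $a_\pi(x)\ge t(x)-s^*(x)$, so $s_\pi(x)\le s^*(x)$ for all $x$.
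\end{proof}

For the rest of the paper, fix any execution of TPI($G$) and let $\bs$ be its output. Name the vertices so that they are deleted in the order $v_n,v_{n-1},\ldots,v_1$. We use the following notation.
\begin{itemize}
\item $\sigma$ is the ordering $(v_1,\ldots,v_n)$, and $G_i$ is the subgraph induced by $v_1,\ldots,v_i$.
\item $\Gamma_i(x)$ and $d_i(x)$ are the neighborhood and the degree of $x$ in $G_i$, and $\Gamma_i[x]=\Gamma_i(x)\cup\{x\}$.
\item $k_i(x)=\min(t(x),d_i(x))$ and, when $d_i(x)>0$, \ $\rho_i(x)=\dfrac{k_i(x)(k_i(x)+1)}{d_i(x)(d_i(x)+1)}$.
\end{itemize}

\begin{prop}\label{run}
We have $\bs=\bs_\sigma$. If $v_i$ has a neighbor in $G_i$, then $G_i$ has no isolated vertex and $v_i$ maximizes $\rho_i$.
\end{prop}
\begin{proof}
The algorithm changes $k(x)$ only by lowering it to $\delta(x)$, and $\delta(x)$ never grows. Hence $k(x)=\min(t(x),\delta(x))$ whenever $k(x)\le\delta(x)$. This applies to $v_i$ when it is deleted. Since $s(x)+k(x)=t(x)$ is preserved, we get $s(v_i)=t(v_i)-k_i(v_i)=(t(v_i)-d_i(v_i))^+=s_\sigma(v_i)$.

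If $v_i$ has a neighbor in $G_i$, it is deleted in Case 2. At that moment every $x\in U$ has $1\le k(x)\le\delta(x)$, because Case 1 does not apply and a vertex is deleted as soon as $k(x)=0$. So $x$ is not isolated, and its score is $\rho_i(x)$.
\end{proof}

Lemma~\ref{orders} and Proposition~\ref{run} give correctness.

\begin{theorem}\label{correct}
On every graph $G$, the output of TPI($G$) is a target vector. \qed
\end{theorem}

We now compare $\sigma$ with an arbitrary ordering $\pi$ of $V$. Write $x\prec y$ if $x$ precedes $y$ in $\pi$. For a vertex $x$ of $G_i$, define its \emph{front} by
$$F_i(x)=\text{the set of the first $k_i(x)+1$ vertices of $\Gamma_i[x]$ in $\pi$}.$$

\begin{lemma}\label{swap}
For every ordering $\pi$ of $V$,
\begin{equation}\label{id}
C(\bs)-C(\bs_\pi)=\sum_{i=1}^n\ \sum_{u\in\Gamma_i(v_i)}[v_i\prec u]\,\Big([u\in F_i(u)]-[u\in F_i(v_i)]\Big).
\end{equation}
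\end{lemma}
\begin{proof}
Sort $\pi$ into $\sigma$ as follows: for $i=n,\ldots,1$, move $v_i$ to the right, one place at a time, until it is in position $i$. When the turn of $v_i$ begins, the first $i$ positions hold the vertices of $G_i$, still ordered as in $\pi$. So $v_i$ passes exactly the vertices $u$ of $G_i$ with $v_i\prec u$. Passing a non-neighbor changes no incentive.

Suppose that $v=v_i$ passes a neighbor $u$. For $x\in\{u,v\}$, let $b_x$ be the number of vertices of $\Gamma_i[x]$ that precede $u$ in $\pi$. Both counts include $v$. The swap lowers the number of earlier neighbors of $u$ from $b_u$ to $b_u-1$, and raises that of $v$ from $b_v-1$ to $b_v$. The cost therefore changes by
$$[b_u\le t(u)]-[b_v\le t(v)].$$
As $b_x\le d_i(x)$, the condition $b_x\le t(x)$ is equivalent to $b_x\le k_i(x)$, that is, to $u\in F_i(x)$. Summing over all swaps gives $C(\bs_\sigma)-C(\bs_\pi)$, and $\bs_\sigma=\bs$.
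\end{proof}

\begin{example}
Take the complete graph on $v_1,\ldots,v_4$ with thresholds $1,1,3,3$. One execution deletes $v_4,v_3,v_2,v_1$ and returns $\bs=(1,0,1,0)$. The ordering $\pi=(v_4,v_1,v_3,v_2)$ has cost $4$, and four swaps turn it into $\sigma$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Swap $(v_i,u)$ & $(v_4,v_1)$ & $(v_4,v_3)$ & $(v_4,v_2)$ & $(v_3,v_2)$\\ \hline
$[u\in F_i(u)]$ & 1 & 1 & 0 & 0\\ \hline
$[u\in F_i(v_i)]$ & 1 & 1 & 1 & 1\\ \hline
Cost after the swap & 4 & 4 & 3 & 2\\ \hline
\end{tabular}
\end{center}
\end{example}

Averaging (\ref{id}) gives the general bound.

\begin{theorem}\label{bound}
On every graph $G$, the output of TPI($G$) satisfies
$$C(\bs)\le\sum_{v\in V}\frac{t(v)(t(v)+1)}{2(d(v)+1)}.$$
\end{theorem}
\begin{proof}
Keep the execution fixed and choose $\pi$ uniformly at random. Let $u\in\Gamma_i(v_i)$ and $x\in\{u,v_i\}$. Both $v_i$ and $u$ lie in $\Gamma_i[x]$, and their ranks $(p,q)$ within this set take $d_i(x)(d_i(x)+1)$ equally likely values. The event that $v_i\prec u$ and $u\in F_i(x)$ means $1\le p<q\le k_i(x)+1$. This holds for $k_i(x)(k_i(x)+1)/2$ of the values, so the event has probability $\rho_i(x)/2$.

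Each term of (\ref{id}) thus has expectation $(\rho_i(u)-\rho_i(v_i))/2$, which is at most $0$ by Proposition~\ref{run}. Since $a_\pi(v)$ is uniform on $\{0,\ldots,d(v)\}$, we conclude that
\[
C(\bs)\le\mathbb{E}\,C(\bs_\pi)=\sum_{v\in V}\frac{1}{d(v)+1}\sum_{a=0}^{d(v)}(t(v)-a)^+\le\sum_{v\in V}\frac{t(v)(t(v)+1)}{2(d(v)+1)}.\qedhere
\]
\end{proof}

\subsection{Complete graphs}

\begin{theorem}\label{clique}
If $G$ is complete, then the output of TPI($G$) is optimal.
\end{theorem}
\begin{proof}
Let $u\in\Gamma_i(v_i)$. Then $\Gamma_i[u]=\Gamma_i[v_i]$, so $\rho_i(u)\le\rho_i(v_i)$ gives $k_i(u)\le k_i(v_i)$. Hence $F_i(u)\subseteq F_i(v_i)$ for every $\pi$, and no term of (\ref{id}) is positive. By Lemma~\ref{orders}, $\bs$ is optimal.
\end{proof}

\subsection{Trees}

\begin{theorem}\label{tree}
If $G$ is a tree, then the output of TPI($G$) is optimal, and
$$C(\bs)=\sum_{v\in V}t(v)-|E|=n-1-\sum_{v\in V}\big(d(v)-t(v)\big).$$
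\end{theorem}
\begin{proof}
We have $k_i(v_i)=d_i(v_i)$ for every $i$. This is clear if $d_i(v_i)=0$. Otherwise the forest $G_i$ has a leaf, whose score is $1$, the largest possible value. Then $\rho_i(v_i)=1$ by Proposition~\ref{run}, which gives the claim.

Hence $F_i(v_i)=\Gamma_i[v_i]$ for every $\pi$, and no term of (\ref{id}) is positive. By Lemma~\ref{orders}, $\bs$ is optimal. Finally, $s(v_i)=t(v_i)-d_i(v_i)$ and $\sum_i d_i(v_i)=|E|$, which gives the first expression for the cost. The second follows from $\sum_v d(v)=2|E|=2(n-1)$.
\end{proof}

Apart from its last sentence, this proof needs only that every nonempty induced subgraph has a vertex whose degree in it is at most its threshold. These are the degenerate instances of \cite{FK}. So TPI is optimal on them as well, with cost $\sum_v t(v)-|E|$.

\end{document}
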